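# Privacy Without a Score: Uncertifiable Robustness and the Limits of Efficient Exponential Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

Every pure differentially private mechanism is an exponential mechanism for some score. Polynomial-time private estimators with very small failure probability are usually built by finding a score that can be computed. We show that this approach loses generality, even when such mechanisms are composed adaptively and post-processed arbitrarily.

Under the quadratic residuosity assumption, there is a task that an efficient $\varepsilon$-private algorithm solves with $O(1/\varepsilon)$ samples and that no such composition solves with polynomially many.

For estimating a single bit, a gap can open only when the failure probability $\beta$ is superpolynomially small. This is the regime in which Georgiev and Hopkins derive strong robustness from privacy. We exhibit such a gap for a symmetric variant of parity learning in dimension $d$. A polynomial-time algorithm uses $O((d+\log(1/\beta))/\varepsilon)$ samples. Under low-noise LPN over large fields, mechanisms with computable scores need $\Omega(\min\{d^{1-\gamma},1/\varepsilon\}\log(1/\beta)/\varepsilon)$ for every $\gamma>0$. This is tight up to $d^\gamma$ when $\varepsilon\le 1/d$.

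The same problem shows that the robustness induced by privacy cannot always be certified. At $\varepsilon=1$ our algorithm withstands corruption of $\Omega(n)$ of its $n$ samples. Yet no efficient procedure certifies robustness to $n^\gamma$ corruptions, for this estimator or any other.

## 1 Introduction

The exponential mechanism outputs $T$ with probability proportional to $e^{s(Z,T)}$, where the score $s$ has low sensitivity in the dataset $Z$. McSherry and Talwar [MT07] observed that this captures all of pure differential privacy (DP), since the log-likelihood of any mechanism can serve as its score.

The recipe matters most when the failure probability $\beta$ must be tiny, because repeating a private algorithm spends privacy. The polynomial-time high-confidence estimators of [HKM22, GH22, HKMN23] replace an intractable score by a semidefinite relaxation and then sample from the resulting distribution. The argument for universality, however, ignores computation. A distribution can be easy to sample while its likelihood is hard to evaluate.

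> *Question 1: Can every efficient private algorithm be replaced by efficient exponential mechanisms with comparable sample complexity?*

High confidence has a second benefit. Georgiev and Hopkins [GH22] show that an $\varepsilon$-DP algorithm with failure probability $\beta$ tolerates $\Omega(\log(1/\beta)/\varepsilon)$ adversarial corruptions. When the algorithm assigns a computable score to each answer, this robustness can be checked on the data at hand: a large gap between the scores of two answers cannot be closed by changing a few records. The theorem of [GH22] supplies no such evidence by itself.

> *Question 2: Can the robustness that privacy induces be certified efficiently?*

Under cryptographic assumptions, the answer to both questions is no.

### 1.1 Our Contributions

Call a mechanism *explicit* if it can be sampled efficiently and the likelihood ratio of an output on two neighboring datasets can be approximated efficiently (Definition 2.1). For pure DP these are exactly the efficiently samplable exponential mechanisms with efficiently computable scores, and the class is closed under adaptive composition (Lemma 2.2). Up to numerical precision, it contains Laplace or Gaussian noise added to any efficient statistic, and the Sum-of-Squares exponential mechanism. Our lower bounds for explicit mechanisms allow arbitrary, even inefficient, post-processing. Throughout, $L=\ln(1/\beta)$.

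**A Meta-Theorem for Explicit Mechanisms.** If two record distributions are *computationally* indistinguishable, the outputs of an explicit private mechanism on them are *statistically* indistinguishable (Theorem 3.1). We apply this to a task of Bun et al. [BGH+23]. A Blum integer $N$ is public. The records are uniform in one of the cosets $\pm\mathrm{QR}_N$ of the squares modulo $N$, and the goal is to output any element of the same coset.

**Corollary 1.1.** *An efficient $\varepsilon$-DP algorithm solves this task with probability $7/8-o(1)$ from $O(1/\varepsilon)$ samples. Under the quadratic residuosity assumption, every post-processing of an explicit $(\varepsilon,\delta)$-DP mechanism with polynomial sample size $n$ and $\delta=o(1/n)$ succeeds with probability at most $1/2+o(1)$ on a random coset.*

**Symmetric Parities.** That task relies on an output whose correctness nobody can check. Our main result concerns an ordinary estimation problem whose answer is one bit. Here high confidence is essential, since no separation exists for $\beta\ge1/\mathrm{poly}(d)$ (Lemma 2.3).

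Let $\mathbb F$ be the field with $q=2^m$ elements, and fix a nonzero $\mathbb F_2$-linear map $\pi:\mathbb F\to\mathbb F_2$. In *symmetric parity estimation*, a symmetric matrix $W\in\mathbb F^{d\times d}$ is unknown. Each record is $(x,Wx)$ with $x$ uniform in $\mathbb F^d$. The goal is to output
$$\theta(W)=\pi(W_{11}).$$
For $q=2$, a record is an example labeled by $d$ parities whose coefficient matrix is symmetric.

**Table 1. Sample complexity of $\varepsilon$-DP symmetric parity estimation**, up to constants. Lower bounds assume LPN at noise rate $\tau=d^{\gamma-1}$. The lower bound in the middle row needs a large field.

| Mechanisms | Sufficient | Necessary |
|---|---|---|
| All efficient mechanisms | $(d+L)/\varepsilon$ | $(d^{1-\gamma}+L)/\varepsilon$ |
| Post-processings of explicit mechanisms | $dL/\varepsilon$ | $\min\{d^{1-\gamma},1/\varepsilon\}\,L/\varepsilon$ |
| Exponential mechanism on $\{0,1\}$ with an efficient score | $dL/\varepsilon$ | $d^{1-\gamma}L/\varepsilon$ |

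**Theorem 1.2.** *For every $q$ there is an efficient $\varepsilon$-DP algorithm that, for every $W$, outputs $\theta(W)$ with probability at least $1-\beta$ whenever $n\ge128(d+L)/\varepsilon$.*

By contrast, [GH22] show that a bound additive in $d$ and $L$ is impossible for efficient proper learning of ordinary parities unless $\mathrm{RP}=\mathrm{NP}$.

**Theorem 1.3.** *Assume $\mathrm{LPN}(\tau,q)$, and let $L\ge18$ and $\ln q\ge L/\tau$. If a post-processing of an explicit $\varepsilon$-DP mechanism outputs $\theta(W)$ with probability at least $1-\beta$ for every $W$, then*
$$n\ \ge\ \frac{L}{6\varepsilon(\varepsilon+\tau)}.$$

For example, take $L=d$ and $\varepsilon=1/d$. Then $O(d^2)$ samples suffice in polynomial time, while explicit mechanisms need $\Omega(d^{3-\gamma})$. The algorithm of Theorem 1.2 gets its privacy from a secret subsample. So secret subsampling achieves rates that no mechanism with a computable privacy loss can match.

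Theorem 1.3 covers pure DP only. For $\varepsilon\gg1/d$ it does not match the upper bound $O(dL/\varepsilon)$, and we do not know the right answer there.

**Uncertifiable Robustness.** A *certifier of radius $t$* is an efficient procedure that usually outputs the right answer, may abstain, and never vouches for opposite answers on datasets within distance $t$ (Definition 4.1). Any efficient, sound way of certifying that some accurate estimator survives $t$ corruptions on typical data yields one.

**Theorem 1.4.** *Assume $\mathrm{LPN}(\tau,q)$, for any $q\ge2$. Symmetric parity estimation with $n$ samples has no certifier of radius $3\tau n$.*

Take $L=d$ and $n=\Theta(d/\varepsilon)$ in Theorem 1.2. By [GH22], the algorithm tolerates $\Omega(n)$ corruptions. Running it repeatedly certifies radius $\Omega(\log n/\varepsilon)$ (Lemma 4.2). If LPN is hard at every noise rate $\omega(\log d/d)$, Theorem 1.4 rules out every radius $\omega(\log n/\varepsilon)$. Under that assumption, the part of privacy-induced robustness that can always be certified is $\Theta(\log n/\varepsilon)$.

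### 1.2 Related Work

*Privacy and robustness.* The implication in [GH22] has a converse through the inverse sensitivity mechanism [AUZ23, HKMN23]. Efficient versions use convex relaxations of the score, most recently for sparse and low-rank problems [CSS26]. Steinke and Steinke [SS25] prove query lower bounds for privatizing a black-box estimator. We are not aware of an earlier separation between efficient private algorithms and efficient exponential mechanisms.

*Hardness of evaluating likelihoods.* The distinction between samplable and computable distributions is classical [BCGL92], and verifying the privacy of a given program is hard [GNP20]. Those results concern particular distributions or programs. Ours show that *every* sample-efficient mechanism for a task must have an intractable likelihood. This bears on methods for inference from private releases that evaluate the mechanism's density [JAGR22].

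*Replicability.* The task in Corollary 1.1, and its private solution by rerandomization, come from Bun et al. [BGH+23], who use them to separate efficient privacy from efficient replicability. The lower bound for explicit mechanisms is new.

*Certified robustness.* Certifying a private algorithm by repeated runs goes back to Lecuyer et al. [LAG+19]. Goldwasser et al. [GKVZ22] use undetectable backdoors to obstruct certification of classifiers. The proof of Theorem 1.4 has a similar spirit, with the weakness hidden in the data.

*Algorithmic ingredients.* Subsampling followed by Gaussian elimination is the private parity learner of Kasiviswanathan et al. [KLN+11]. Pairwise symmetry checks, and discarding a matching of failed checks, are familiar from verifiable secret sharing [BCG93, CDM00]. The stability of greedy matching is the alternating-path argument known from online matching [KVV90].

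## 2 Preliminaries

**Differential Privacy.** Datasets of $n$ records are *neighbors* if they differ in one record. A mechanism $M$ is $(\varepsilon,\delta)$-DP if
$$\Pr[M(Z)\in S]\le e^\varepsilon\Pr[M(Z')\in S]+\delta$$
for all neighbors $Z,Z'$ and all sets $S$. It is $\varepsilon$-DP if $\delta=0$. Privacy is required on all datasets, including those that do not fit the model. Outputs are discrete, and we write $p(T\mid Z)=\Pr[M(Z)=T]$.

We take $0<\varepsilon\le1$. The quantities $n$, $1/\varepsilon$, $L$, $\log q$ and $\log N$ are polynomially bounded in a size parameter $d$. Lower bounds hold for all large $d$. *Efficient* means probabilistic polynomial time on every input.

**Explicit Mechanisms.**

**Definition 2.1.** A mechanism $M$ is *explicit* if, for every $\xi>0$, both of the following take time $\mathrm{poly}(d,1/\xi)$.

1. Given $Z$, sample from $M(Z)$ within total variation distance $\xi$.
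2. Given neighbors $Z,Z'$ and $T$ with $p(T\mid Z')>0$, estimate $p(T\mid Z)/p(T\mid Z')$ within a factor $1\pm\xi$, with probability $1-\xi$.

**Lemma 2.2.** *Let $M$ be $\varepsilon$-DP and satisfy condition 1. Then $M$ is explicit if and only if*
$$p(T\mid Z)=\mu(T)\,e^{s(Z,T)}/\Lambda(Z)$$
*for some base measure $\mu$, normalizer $\Lambda$, and score $s$ that can be estimated within $\pm\xi$, with probability $1-\xi$, in time $\mathrm{poly}(d,1/\xi)$. Neither $\mu$ nor $\Lambda$ needs to be computable. Moreover, the full transcript of an adaptive composition of polynomially many explicit mechanisms is explicit.*

*Proof.* Suppose $M$ is explicit, and fix a dataset $Z^\circ$. Take $\mu=p(\cdot\mid Z^\circ)$ and $s(Z,T)=\ln\big(p(T\mid Z)/p(T\mid Z^\circ)\big)$. This score is a sum of $n$ log-ratios between neighbors, so it can be estimated.

Conversely, given a score, it suffices to estimate, for neighbors $Z,Z'$,
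$$\frac{\Lambda(Z)}{\Lambda(Z')}=\mathbb E_{T\sim M(Z')}\,e^{s(Z,T)-s(Z',T)}.$$
The random variable on the right equals its mean times $p(T\mid Z)/p(T\mid Z')$, which lies in $[e^{-\varepsilon},e^\varepsilon]$. So an average of $\mathrm{poly}(1/\xi)$ samples has relative error $\xi$. The errors in sampling and in evaluating $s$ can be made smaller than any inverse polynomial.

Finally, likelihood ratios multiply under adaptive composition. ∎

The next lemma shows that our separations need a hardness assumption, and that a one-bit separation needs high confidence.

**Lemma 2.3.** *(a) If $\mathrm{NP}\subseteq\mathrm{BPP}$, every efficient mechanism is explicit. (b) An efficient $\varepsilon$-DP mechanism with one-bit output and failure probability at most $\beta$, where $\beta\ge1/\mathrm{poly}(d)$, can be made explicit with the same $n$ and $\varepsilon$ and failure probability at most $2\beta$.*

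*Proof.* (a) An NP oracle suffices to count, within a factor $1\pm\xi$, the random tapes that produce a given output [Sto83]. (b) Flip the output with a probability in $[\beta/2,\beta]$. Both outputs now have probability at least $\beta/2$ on every dataset, so sampling estimates their probabilities within a factor $1\pm\xi$. ∎

**Hardness Assumptions.** Indistinguishability means negligible advantage for all polynomial-size circuits. The *quadratic residuosity assumption* [GM84] says that, given a random Blum integer $N$, uniform elements of $\mathrm{QR}_N$ and of $-\mathrm{QR}_N$ are indistinguishable.

For $v\in\mathbb F^d$, let $D_v$ be the distribution that is uniform on $v^\perp$ with probability $1-\tau$ and uniform on $\mathbb F^d$ otherwise.

**Assumption 2.4** ($\mathrm{LPN}(\tau,q)$)**.** *Let $v=(1,s)$ with $s$ uniform in $\mathbb F^{d-1}$. Any polynomial number of samples from $D_v$ is indistinguishable from the same number of uniform vectors.*

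This is decisional learning parity with noise: the first coordinate of a sample is a noisy linear function of the others. Low noise rates appear in [Ale03], and large fields in [IPS09]. Known attacks at $\tau=d^{\gamma-1}$ take time roughly $e^{\tau d}$ over every field. Hardness for a single $\gamma<1$ already gives polynomial gaps in our theorems.

For $\mathbf x=(x_1,\dots,x_n)$, write $Z(\mathbf x,W)=((x_i,Wx_i))_{i\le n}$. Write $P_W$ for the distribution of one record. We use the following observation twice.

**Fact 2.5.** *For $\mathbf x\sim D_v^n$ and any $c\in\mathbb F$, the datasets $Z(\mathbf x,W)$ and $Z(\mathbf x,W+cvv^\top)$ differ in at most $\tau n$ records in expectation.*

Indeed, record $i$ changes only if $\langle v,x_i\rangle\ne0$.

## 3 Meta-Theorem for Explicit Mechanisms

**Theorem 3.1.** *Let $\mathsf k$ be a random public key. Let $P_0,P_1$ be record distributions that are efficiently samplable given $\mathsf k$ and indistinguishable given $\mathsf k$. If $M$ is explicit and $(\varepsilon,\delta)$-DP for every key, then*
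$$\mathbb E_{\mathsf k}\ d_{\mathrm{TV}}\big(M(P_0^n),M(P_1^n)\big)\le n\delta+\mathrm{negl}(d).$$

*Proof.* Switch the records from $P_0$ to $P_1$ one at a time. At step $i$, condition on $\mathsf k$, on the other $n-1$ records, and on a reference record $z^\circ\sim P_0$. Let $p_z$ be the output distribution when record $i$ equals $z$. For $T$ in the support of $p_{z^\circ}$, define
$$\varphi_T(z)=\min\Big\{1,\ \frac{p_z(T)}{e^\varepsilon p_{z^\circ}(T)}\Big\},\qquad \Delta=\mathbb E_{P_0}\varphi_T-\mathbb E_{P_1}\varphi_T .$$
The measure $T\mapsto e^\varepsilon p_{z^\circ}(T)\varphi_T(z)$ lies below $p_z$, and by privacy it misses at most $\delta$ of its mass. Therefore
$$d_{\mathrm{TV}}\big(\mathbb E_{z\sim P_0}p_z,\ \mathbb E_{z\sim P_1}p_z\big)\le\delta+\tfrac{e^\varepsilon}{2}\,\mathbb E_{T\sim p_{z^\circ}}|\Delta| .$$
By convexity and the triangle inequality, it remains to show that $\mathbb E\Delta^2$ is negligible. Here the expectation also covers a uniform $i$ and everything we conditioned on.

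Consider the following distinguisher on input $(\mathsf k,z)$. It samples $i$, the other records, $z^\circ$ and $T$. It draws fresh $z_0\sim P_0$ and $z_1\sim P_1$, and accepts with probability
$$\tfrac12+\tfrac12\varphi_T(z)\big(\varphi_T(z_0)-\varphi_T(z_1)\big).$$
Its advantage is $\frac12\mathbb E\Delta^2$. Since $M$ is explicit, it can be implemented in polynomial time up to any inverse-polynomial error. Hence $\mathbb E\Delta^2$ is negligible. ∎

*Proof of Corollary 1.1.* The two cosets are disjoint, so the lower bound follows from Theorem 3.1.

For the algorithm, the record domain is $J=\mathrm{QR}_N\cup-\mathrm{QR}_N$. Let $n\ge13/\varepsilon$ be a power of two. Choose a uniform index $i$ and a sign $\sigma$ that equals $-1$ with probability $1/8$. Let $r$ be a uniform $\lceil\log_2N\rceil$-bit integer reduced modulo $N$. Output $\sigma r^2z_i$ if $r$ is a unit, and $\bot$ otherwise. This succeeds with probability $7/8-o(1)$.

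Let $a(T\mid z)$ be the output distribution when the chosen record is $z$. The probability of $\bot$ does not depend on $z$. For $T\in J$, exactly one of $\pm T/z$ is a square, and it has four square roots. The probabilities of any two values of $r$ are within a factor of 2. So $a(T\mid z)\le14\,a(T\mid z')$ for all $z,z'$. Since $p(T\mid Z)=\frac1n\sum_ia(T\mid z_i)$, neighbors have likelihood ratio at most $1+13/n\le e^\varepsilon$. ∎

## 4 Lower Bounds for Certified Robustness

**Definition 4.1.** A *certifier of radius $t$* is an efficient algorithm $C$ with outputs in $\{0,1,\bot\}$ and the following two properties.

- *Completeness:* $\Pr[C(Z)=\theta(W)]\ge0.9$ for uniform $W$ and $Z\sim P_W^n$.
- *Soundness:* no datasets $Z,Z'$ at Hamming distance at most $t$ satisfy both $\Pr[C(Z)=0]\ge2/3$ and $\Pr[C(Z')=1]\ge2/3$.

*Proof of Theorem 1.4.* Let $C$ be efficient and complete. Draw $v$ as in Assumption 2.4, then $\mathbf x\sim D_v^n$ and a uniform $W$. Given only $\mathbf x$, a distinguisher can draw $W$ and test whether $C(Z(\mathbf x,W))=\theta(W)$. So this event has probability at least $0.9-o(1)$.

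Call $(\mathbf x,W)$ *good* if $C(Z(\mathbf x,W))=\theta(W)$ with probability at least $2/3$ over the coins of $C$. By Markov's inequality, the pair is good except with probability $0.3+o(1)$.

Fix $c$ with $\pi(c)=1$, and set $W'=W+cvv^\top$. Then $(\mathbf x,W')$ has the same distribution as $(\mathbf x,W)$. Since $v_1=1$, we have $\theta(W')\ne\theta(W)$. By Fact 2.5 and Markov's inequality, the two datasets are more than $3\tau n$ apart with probability at most $1/3$.

As $0.6+1/3+o(1)<1$, there are two good pairs with opposite answers whose datasets are within distance $3\tau n$. So $C$ is not sound at that radius. ∎

A logarithmic radius can always be certified.

**Lemma 4.2.** *Let $M$ be an efficient $\varepsilon$-DP estimator with outputs in $\{0,1\}$ and failure probability at most $\beta$. For every polynomially bounded integer $K$ with $1\le K\le1/(10\beta)$, there is a certifier of radius $\ln(1.6K)/\varepsilon$.*

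*Proof.* Run $M$ independently $K$ times. Output the common value if all runs agree, and $\bot$ otherwise. Completeness follows from a union bound. If $\Pr[C(Z)=0]\ge2/3$, then $\Pr[M(Z)=1]\le\ln(3/2)/K$. If $\Pr[C(Z')=1]\ge2/3$, then $\Pr[M(Z')=1]\ge2/3$. The ratio of these probabilities exceeds $1.6K$, so by group privacy the distance between $Z$ and $Z'$ exceeds $\ln(1.6K)/\varepsilon$. ∎

We can now prove the first and last lower bounds in Table 1.

**Corollary 4.3.** *Assume $\mathrm{LPN}(\tau,q)$. Let $M$ be an efficient $\varepsilon$-DP estimator of $\theta$ with failure probability at most $\beta\le1/10$.*

1. *We have $n\ge\max\{1/(7\varepsilon\tau),\ L/(2\varepsilon)\}$.*
2. *Suppose $L\ge18$ and $M$ outputs $b\in\{0,1\}$ with probability proportional to $e^{s(Z,b)}$ for an efficiently computable $s$. Then $n\ge L/(6\varepsilon\tau)$.*

*Proof.* For part 1, combine Theorem 1.4 with Lemma 4.2 at $K=1$. The second bound follows from $\beta\ge e^{-\varepsilon n}(1-\beta)$, which is group privacy.

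For part 2, privacy implies that the log-odds $G(Z)=s(Z,0)-s(Z,1)$ change by at most $2\varepsilon$ between neighbors. By Markov's inequality, with probability $0.95$ the conditional failure probability given $Z$ is at most $20\beta$. In that case $G$ has the correct sign and $|G|\ge L-4$.

Let $C$ estimate $G$ within $\pm1$ with probability $0.99$. It outputs the favored answer if the estimate has absolute value at least $L/2+1$, and $\bot$ otherwise. Then $C$ is complete. Datasets on which it vouches for opposite answers have values of $G$ at least $L$ apart, so it is sound at every radius below $L/(2\varepsilon)$. Theorem 1.4 gives $L/(2\varepsilon)\le3\tau n$. ∎

## 5 Symmetric Parities: Techniques

**Detecting wrong labels.** For ordinary parities, finding mislabeled examples is a hard decoding problem. Symmetry makes errors visible in pairs, because any two correct records satisfy $\langle x_i,y_j\rangle=\langle x_j,y_i\rangle$. Deleting a greedy matching of the violating pairs leaves a consistent dataset, and this operation is stable.

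**High confidence without a score.** On consistent data, the remaining danger is that the answer depends on a few records. By Theorem 1.4, the algorithm cannot tell whether this is so. Instead it subsamples, and guesses if the subsample does not determine the answer. The probability of guessing changes only by a factor $1\pm O(\varepsilon)$ per record, and it is exponentially small on typical data. The algorithm realizes this probability without computing it.

**Ruling out long transcripts.** An explicit mechanism may release a long transcript $T$, and evaluating likelihoods does not let us bound the probability of a rare wrong answer. So Theorem 1.4 does not apply. We instead show that the likelihood of $T$ drops little when $W$ is replaced by an independent matrix.

The natural step is to plant $v$ and move from $W$ to $W+vv^\top$. But $T$ carries information about $W$, so together with the shifted matrix it can leak information about $v$. LPN then no longer applies. We therefore shift by $cvv^\top$ for a uniform $c$ in a large field. This single step makes the shifted matrix nearly uniform and independent of $(T,v)$, while changing only about $\tau n$ records.

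## 6 Polynomial-Time Estimation with $O((d+L)/\varepsilon)$ Samples

Records $(x_i,y_i)$ and $(x_j,y_j)$ *conflict* if $\langle x_i,y_j\rangle\ne\langle x_j,y_i\rangle$. Let $\rho$ be the power of two in $(\varepsilon/8,\varepsilon/4]$, and let $e_1$ be the first standard basis vector.

**Algorithm 1.**

1. Start with $U=[n]$. Scan the pairs $\{i,j\}$ in lexicographic order. If both indices are still in $U$ and their records conflict, delete both.
2. Form $S\subseteq U$ by keeping each index independently with probability $\rho$.
3. If $e_1=\sum_{i\in S}a_ix_i$ for some coefficients $a_i$, output $\pi\big(\sum_{i\in S}a_i\langle e_1,y_i\rangle\big)$. Otherwise output a uniform bit.

**Lemma 6.1** (Stable cleaning)**.** *Removing one index before step 1 changes the final set $U$ by exactly one index.*

*Proof.* Run the two scans in parallel. We claim that one current set always equals the other plus a single index $u$. This holds initially. A pair that avoids $u$ is treated identically in both runs. A pair $\{u,w\}$ can be deleted only from the larger set. If it is, the other set becomes the larger one, with extra index $w$. ∎

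**Lemma 6.2** (Unique answer)**.** *If $U$ has no conflicts, then $\sum_ia_i\langle e_1,y_i\rangle$ is the same for all representations $e_1=\sum_{i\in U}a_ix_i$.*

*Proof.* For two representations $a$ and $a'$,
$$\sum_ia_i\langle e_1,y_i\rangle=\sum_{i,j}a_ia'_j\langle x_j,y_i\rangle=\sum_{i,j}a_ia'_j\langle x_i,y_j\rangle=\sum_ja'_j\langle e_1,y_j\rangle.\qquad∎$$

**Lemma 6.3** (Stable guessing)**.** *Let $U'=U\cup\{j\}$ have no conflicts. The probabilities of each output of steps 2–3 on $U$ and on $U'$ are within a factor $1/(1-\rho)$ of each other.*

*Proof.* If the vectors indexed by $U'$ do not span $e_1$, both outputs are uniform. Otherwise, by Lemma 6.2, every subset of $U'$ that spans $e_1$ yields the same bit $b$.

Let $h$ and $h'$ be the probabilities that the subsamples of $U$ and $U'$ fail to span $e_1$. Adding $j$ can only help, and $j$ is dropped with probability $1-\rho$. Hence $(1-\rho)h\le h'\le h$.

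The output $1-b$ has probabilities $h/2$ and $h'/2$, as required. For the output $b$,
$$1-\tfrac h2\ \le\ 1-\tfrac{h'}2\ \le\ 1-\tfrac h2+\tfrac{\rho h}2\ \le\ (1+\rho)\big(1-\tfrac h2\big).\qquad∎$$

*Proof of Theorem 1.2.* The algorithm runs in polynomial time, and step 1 always leaves a set without conflicts. Replacing a record amounts to one removal and one insertion. By Lemmas 6.1 and 6.3, it changes each output probability by a factor of at most $(1-\rho)^{-2}\le e^\varepsilon$.

Clean data has no conflicts. If $S$ spans $e_1$, the output is $\pi(\langle e_1,We_1\rangle)=\theta(W)$. While the span of the kept vectors is a proper subspace, each new index enlarges it with probability at least $\rho(1-1/q)\ge\rho/2$. So the failure probability is at most $\Pr[\mathrm{Bin}(n,\rho/2)<d]$. This binomial has mean at least $8(d+L)$, and the Chernoff bound gives failure probability at most $e^{-(d+L)}\le\beta$. ∎

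The upper bound $O(dL/\varepsilon)$ in Table 1 is sample-and-aggregate [NRS07]. Split the data into $K=O(L/\varepsilon)$ fixed groups of $d+4$ records. Each group casts a deterministic vote by Gaussian elimination, which is correct with probability at least $15/16$. Output $b$ with probability proportional to $\exp(\varepsilon\cdot\mathrm{votes}(b)/2)$. This mechanism is explicit and $\varepsilon$-DP, and it fails with probability at most $e^{-\Omega(K)}+e^{-\varepsilon K/4}$.

## 7 Lower Bound for Explicit Mechanisms

We state four lemmas and deduce Theorem 1.3 from them. Their proofs are in Section 8.

Let $M$ be as in the theorem. Fix a dataset $Z^\circ$ and define
$$f_T(Z)=\ln\frac{p(T\mid Z)}{p(T\mid Z^\circ)}.$$
By privacy, $f_T$ changes by at most $\varepsilon$ between neighbors, so $|f_T|\le\varepsilon n$. As in Lemma 2.2, it can be estimated efficiently.

Draw a uniform symmetric $W$, then $Z\sim P_W^n$ and $T\sim M(Z)$. Independently of these and of each other, draw:

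- a uniform symmetric matrix $\widetilde W$;
- a uniform $c\in\mathbb F$;
- a uniform $\mathbf u\in(\mathbb F^d)^n$;
- a secret $v$ as in Assumption 2.4, together with $\mathbf x\sim D_v^n$.

We keep $T$ fixed and change the dataset on which it is evaluated:
$$\begin{aligned}
H_0&=\mathbb E\,f_T(Z), & H_1&=\mathbb E\,f_T(Z(\mathbf u,W)),\\
H_2&=\mathbb E\,f_T(Z(\mathbf x,W)), & H_3&=\mathbb E\,f_T(Z(\mathbf x,W+cvv^\top)),\\
H_4&=\mathbb E\,f_T(Z(\mathbf x,\widetilde W)), & H_5&=\mathbb E\,f_T(Z(\mathbf u,\widetilde W)).
\end{aligned}$$

**Lemma 7.1** (Confidence forces a drop)**.** $H_0-H_5\ge L/3$.

**Lemma 7.2** (Resampling the examples)**.** $H_0-H_1\le\varepsilon^2n/2$.

**Lemma 7.3** (Planting and shifting)**.** $|H_1-H_2|+|H_4-H_5|=o(1)$ *and* $|H_2-H_3|\le\varepsilon\tau n$.

**Lemma 7.4** (One shift mixes)**.** $|H_3-H_4|\le\varepsilon n\sqrt{2e^{\varepsilon n}/q}$.

*Proof of Theorem 1.3.* If $\varepsilon n>\frac12\ln q$, then $n>L/(2\varepsilon\tau)$ and we are done. Otherwise, the bound in Lemma 7.4 is at most $q^{-1/4}\ln q/\sqrt2$, which is less than 2. Adding the four lemmas gives
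$$L/3\ \le\ \varepsilon^2n/2+\varepsilon\tau n+3 .$$
Since $L\ge18$, it follows that $L/6\le\varepsilon(\varepsilon+\tau)n$. ∎

## 8 Omitted Proofs from Section 7

### 8.1 Confidence Forces a Drop

*Proof of Lemma 7.1.* By the definition of $f_T$,
$$H_0-H_5=\mathbb E\ \mathrm{KL}\big(M(Z)\,\big\|\,M(Z(\mathbf u,\widetilde W))\big).$$
Condition on $W$ and $\widetilde W$. By joint convexity, the conditional expectation is at least $\mathrm{KL}(M(P_W^n)\,\|\,M(P_{\widetilde W}^n))$, which is nonnegative.

With probability $1/2$ we have $\theta(W)\ne\theta(\widetilde W)$. Then the post-processed answer equals $\theta(W)$ with probability at least $1-\beta$ under the first distribution, and at most $\beta$ under the second. By data processing, the divergence is at least $(1-\beta)L-\ln2\ge2L/3$. ∎

### 8.2 Resampling the Examples

This is a form of the familiar $O(\varepsilon^2n)$ bound on what a private mechanism reveals about independent records [MMP+10].

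*Proof of Lemma 7.2.* Fix $W$ and $T$. For $Y\sim P_W^n$, set
$$\psi(\lambda)=\ln\mathbb E\exp\big(\lambda(f_T(Y)-\mathbb Ef_T(Y))\big).$$
The records of $Y$ are independent, and each affects $f_T$ by at most $\varepsilon$. The bounded-differences inequality, in moment generating function form [McD89], gives $0\le\psi(\lambda)\le\lambda^2\varepsilon^2n/8$.

By Bayes' rule, the distribution of $Z$ given $(W,T)$ is $P_W^n$ reweighted by $e^{f_T}$. By convexity of $\psi$,
$$\mathbb E[f_T(Z)\mid W,T]-\mathbb Ef_T(Y)=\psi'(1)\le\psi(2)-\psi(1)\le\varepsilon^2n/2 .$$
Averaging over $(W,T)$ proves the lemma. ∎

### 8.3 Planting and Shifting

*Proof of Lemma 7.3.* The bound on $|H_2-H_3|$ follows from Fact 2.5, because each changed record moves $f_T$ by at most $\varepsilon$.

For $|H_1-H_2|$, consider a distinguisher that receives $n$ vectors $\mathbf z$. It draws $W$, $Z$ and $T$ itself, and accepts with probability
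$$\frac12+\frac{f_T(Z(\mathbf z,W))}{2\varepsilon n}.$$
Its advantage against LPN is $|H_1-H_2|/(2\varepsilon n)$. Since $M$ is explicit, it can be implemented in polynomial time up to any inverse-polynomial error. So $|H_1-H_2|$ is negligible. Evaluating $f_T$ on $Z(\mathbf z,\widetilde W)$ instead gives the same conclusion for $|H_4-H_5|$. ∎

### 8.4 One Shift Mixes

*Proof of Lemma 7.4.* Fix $T$. Let $g$ be the density of $W$ given $T$, relative to the uniform distribution on symmetric matrices. All norms below are taken with respect to that distribution. The likelihoods of $T$ on any two datasets are within a factor $e^{\varepsilon n}$, so $g\le e^{\varepsilon n}$. Since $\mathbb Eg=1$, we get $\|g\|_2^2\le e^{\varepsilon n}$.

The secret $v$ is independent of $(W,T)$. So, given $(T,v)$, the matrix $W+cvv^\top$ has density
$$g_v(V)=\mathbb E_c\,g(V-cvv^\top).$$
Given $v$, the examples $\mathbf x$ are independent of $(T,W,c,\widetilde W)$. Together with $|f_T|\le\varepsilon n$, this yields
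$$|H_3-H_4|\le\varepsilon n\ \mathbb E_{T,v}\|g_v-1\|_1 .\tag{1}$$

The characters of the additive group of symmetric matrices are
$$\chi_Q(V)=(-1)^{\pi\left(\sum_{i\le j}Q_{ij}V_{ij}\right)},\qquad Q\in\mathbb F^{d(d+1)/2}.$$
Write $Q(v)=\sum_{i\le j}Q_{ij}v_iv_j$. Then
$$\mathbb E_c\,\chi_Q(cvv^\top)=\mathbb E_c(-1)^{\pi(c\,Q(v))}=\mathbf 1\{Q(v)=0\},$$
so $\widehat{g_v}(Q)=\widehat g(Q)\,\mathbf 1\{Q(v)=0\}$.

For $Q\ne0$, the expression $Q(1,s)$ is a nonzero polynomial of degree at most 2 in $s$, because distinct pairs $i\le j$ give distinct monomials. By the Schwartz–Zippel lemma, it vanishes with probability at most $2/q$. Parseval's identity now gives
$$\mathbb E_v\|g_v-1\|_2^2=\sum_{Q\ne0}\widehat g(Q)^2\Pr_v[Q(v)=0]\le\frac{2e^{\varepsilon n}}q .$$
Applying Cauchy–Schwarz in (1) completes the proof. ∎
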